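# The Regret Exponent of Bandits with Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits in which every pull transforms a hidden state in $\mathbb R^r$ by an unknown, arm-dependent linear map, and the mean reward is linear in the state. The player has a single trajectory of $T$ pulls and competes with the best sequence of pulls. We assume only that the rewards and the span of the optimal value are bounded. No stability, observability or reset condition is imposed. For every fixed $r\ge4$ and every fixed number of arms $A\ge 6r^2$, we show that the minimax regret lies between the orders $T^{1-3/(4r-15)}$ and $T^{1-3/(4r+15)}$. The regret exponent is therefore $1-\frac{3}{4r}+O(r^{-2})$. The upper bound holds for any number of arms, and two arms already force the exponent $1-\Theta(1/r)$. The main lower bound also applies to time-invariant predictive state representations of rank $r$.

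## I. Introduction

In the classical multi-armed bandit problem, pulling an arm does not affect later rewards. In many applications it does. A recommendation changes a user's appetite, and a treatment changes a patient's response to the next treatment. The natural benchmark is then the best *sequence* of pulls.

No player can compete with this benchmark when the dependence on the past is arbitrary [1]. A common restriction is to let the past act through a low-dimensional state with linear dynamics [3]–[5]. In those works the arm enters the dynamics additively, and the state decays geometrically.

Here we allow each arm to apply its own unknown matrix to an $r$-dimensional state, and the state need not decay. Equivalently, the mean reward is computed from the sequence of pulls by an unknown weighted automaton. The model contains the finite-arm versions of [3]–[5] without state noise, and every bandit driven by a hidden deterministic automaton with $r$ states. We ask how the minimax regret depends on $r$ when the value span is bounded. We know of no earlier sublinear bound that is uniform over this class.

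Write a regret rate as $T^{1-1/\kappa}$, so that about $\epsilon^{-\kappa}$ pulls give average regret $\epsilon$. We prove three results.

1. For any number of arms, $\kappa=(4r+14)/3$ is achievable up to logarithmic factors, without knowledge of the span (Theorem 1).
2. With at least $6r^2$ arms, every algorithm has $\kappa\ge(4r-15)/3$ (Theorem 2).
3. With two arms, every algorithm has $\kappa\ge r/2+1$ (Theorem 3).

The first two results determine $\kappa$ up to an absolute additive constant.

The constant $4/3$ has an informal explanation. A hard environment hides its reward behind a chain of weakly coupled subspaces. A player who cannot keep a link coherent loses a factor $\epsilon$ in signal, and hence a factor $\epsilon^2$ in information. Keeping a two-dimensional subspace coherent can require a long password. A link between two one-dimensional subspaces, however, is always exposed by repeating one or two arms. The worst chain therefore has dimensions $1,2,1,2,\dots$, which gives two links per three dimensions.

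Section II reviews earlier work and Section III defines the model. Section IV presents the algorithm and its regret bound. Sections V and VI prove the lower bounds for many arms and for two arms. Section VII concludes.

## II. Related Work

Arora, Dekel and Tewari [1] showed that sublinear policy regret is impossible against unbounded memory. For bounded memory they obtained sublinear regret against constant actions. Malik, Li and Singh [2] competed with all action sequences when an arm's reward depends on its count in a recent window. Linear hidden dynamics appear in rebounding bandits [3], dynamical linear bandits [4], and bandits with deterministically evolving states [5].

For average-reward partially observable MDPs with a known observation model, Jafarnia-Jahromi *et al.* [6] obtained Bayesian regret $\tilde O(T^{2/3})$ under assumptions on estimation. Russo *et al.* [7] obtained $\tilde O(\sqrt T)$ with positive transitions and revealing observations. Low-rank predictive state representations can be learned in episodes under conditioning assumptions [8], [9]. Without such assumptions, the number of episodes can be exponential in the horizon even at constant rank [8]. That construction uses different operators at different times, so it does not decide the time-invariant case.

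Weighted automata can be learned from exact queries [10], and low-rank sequence distributions from conditional samples [11]. Both settings allow the learner to return to a chosen prefix, which our player cannot do.

Our proofs use several known devices. Blocks of diverging length, which amortize an unknown loss at each block boundary, were used by de Farias and Megiddo [12] and by Dai, Gai and Krishnamachari [13]. We reduce decisions to online regression in the spirit of [14]. We also use maximal-volume submatrices [15] and barycentric spanners [16].

Polynomial growth of matrix products through resonance between invariant blocks is studied in [17], [18]. Part (i) of our Lemma 3 is a form of the uniform product bound conjectured by Epperlein and Wirth [19]. A proof of that bound, also based on an adapted basis, is presented by Colbrook and Stepaniants [20]. Part (ii) lowers the exponent from $r-1$ to $2(r-1)/3$ when certain periodic products are controlled. To our knowledge it is new.

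## III. Problem Formulation

There are $A\ge2$ arms, which we also call letters. A word is a finite sequence of letters, $|w|$ is its length, and $\emptyset$ is the empty word. For matrices $(B_a)$ and $w=a_1\cdots a_n$, write $B_w=B_{a_n}\cdots B_{a_1}$.

An *environment of dimension $r$* is a function $f$ from nonempty words to $[-1,1]$ of the form
$$f(wa)=\beta_a^\top B_wx,\qquad x,\beta_a\in\mathbb R^r,\quad B_a\in\mathbb R^{r\times r}.$$
At time $t$ the player pulls $a_t$ and observes only a reward $\rho_t\in[-1,1]$. Its conditional mean, given the past and $a_t$, is $f(a_1\cdots a_t)$.

The optimal $n$-step value after a word $h$ is
$$V_n(h)=\max_{a_1,\dots,a_n}\sum_{t=1}^n f(ha_1\cdots a_t).$$
The environment has *span at most $D$* if $|V_n(h)-V_n(h')|\le D$ for all $n,h,h'$. Some such condition is necessary, since otherwise the first pull could decide all later rewards. The regret is
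$$\mathrm{Reg}_T=V_T(\emptyset)-\mathbb E\sum_{t=1}^T\rho_t .$$
No policy, even one that knows $f$, earns more than $V_T(\emptyset)$ in expectation. Let $R_T^*(r,A,D)$ be the minimax regret over environments of dimension $r$ and span at most $D$.

Throughout, $C$ and $c$ denote positive constants that depend only on $r$ and may change between occurrences. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$.

## IV. Analysis for the Upper Bound

### A. Algorithm Design

The algorithm plays in blocks and maintains a forecast of $f$. Usually it plays the best word of length $H$ according to the forecast. Occasionally it audits the forecast on a word from a small set, which we now define.

Let $\mathcal G$ consist of $\emptyset$ and all words $u^k$ with $|u|\in\{1,2\}$ and $k\in\{1,2,4,\dots\}$, $k\le H$. Let $\mathcal W=\mathcal G^{q}$ be the set of concatenations of $q$ elements of $\mathcal G$. The integer $q$ depends only on $r$ and is fixed in Lemma 4.

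Let $F$ be any bounded function on nonempty words. Its Hankel matrix $[F(uv)]$ has a row for each word $u$ and a column for each nonempty word $v$. Let $d_j$ be the supremum of the absolute values of its $j\times j$ minors, with $d_0=1$. Let $k$ be the largest $j\le r$ with $d_j>0$. Fix a $k\times k$ submatrix whose absolute determinant is at least $d_k/2$, and call its columns $s_1,\dots,s_k$.

The *audit set* $Q(F)$ consists of:

- the words $ua$, $us_j$ and $uas_j$, for all $u\in\mathcal W$, all letters $a$ and all $j\le k$;
- if $d_{r+1}>0$, the words $uv$ indexing the entries of one submatrix of order $r+1$ whose absolute determinant is at least $d_{r+1}/2$.

Each submatrix is the first suitable one in a fixed enumeration. For $T\ge6$ and $H\le T$ we have $|Q(F)|\le(A\ln T)^C$.

The algorithm also uses the finite set $\mathcal E$ of environments provided by Lemma 1.

> **Algorithm 1: Audit or Exploit**
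>
> Set $H=\lceil T^{3/(4r+14)}\rceil$ and start with an empty data set. For blocks $i=1,\dots,K=\lceil T/H\rceil$:
>
> 1. Let $h$ be the word played so far. Let $F_i$ be the average of the functions $f'\in\mathcal E$ with weights proportional to $\exp\big(-\frac18\sum_{(z,\rho)}(f'(z)-\rho)^2\big)$, where the sum runs over the data set.
> 2. Put $\tilde F(w)=e^{-|w|/H}F_i(hw)$. Let $Q_i$ be the set of words in $Q(\tilde F)$ of length at most $H\ln T$.
> 3. With probability $1/H$, *audit*. Play a uniformly random $w\in Q_i$ and add $(hw,\rho)$ to the data set, where $\rho$ is the last reward received. Then make $H$ arbitrary pulls.
> 4. Otherwise, *exploit*. Play a word $a_1\cdots a_H$ that maximizes $\sum_{t\le H}F_i(ha_1\cdots a_t)$.
>
> Stop after $T$ pulls.

The algorithm uses $r$ but not $D$. We make no claim of computational efficiency.

### B. Regret Analysis

**Theorem 1.** *For $T\ge6$ and every environment of dimension $r$ and span at most $D$, Algorithm 1 satisfies*
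$$\mathrm{Reg}_T\le (D+1)(A\ln T)^{C}\,T^{1-\frac{3}{4r+14}}.$$

We first give two facts and five lemmas.

**Fact 1** ([21, Ch. 3]). *Suppose predictions and outcomes lie in $[-1,1]$. The exponentially weighted average of $n$ experts with learning rate $1/8$ has cumulative square loss at most $8\ln n$ more than that of any expert.*

**Fact 2.** *Suppose every product of consecutive matrices among $X_1,\dots,X_n$ has norm at most $M$, where $M\ge1$. If $\|Y_t-X_t\|\le\eta$ for all $t$ and $nM\eta\le1$, then*
$$\|Y_n\cdots Y_1-X_n\cdots X_1\|\le2nM^2\eta .$$

Fact 2 follows by expanding in the differences $Y_t-X_t$, which gives the bound $M((1+M\eta)^n-1)$.

**Lemma 1.** *Every environment of dimension $r$ has a representation in which all entries of $x$, of each $\beta_a$ and of each product $B_w$ lie in $[-2,2]$. There is a set $\mathcal E$ of such environments, with $\ln|\mathcal E|\le CA\ln T$, such that every environment of dimension $r$ is within $1/T$ of some member of $\mathcal E$ on all words of length at most $T^2$.*

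*Proof.* The functions $f_u=f(u\,\cdot)$ are uniformly bounded and span a space of dimension at most $r$. Choose a basis $f_{u_1},f_{u_2},\dots$ among them whose volume is at least half the supremum. By Cramer's rule, every $f_u$ has coordinates in $[-2,2]$.

Let $x$ represent $f_\emptyset$, let $B_a$ represent the linear map $\varphi\mapsto\varphi(a\,\cdot)$, and let $\beta_a$ represent evaluation at $a$. Column $j$ of $B_w$ represents $f_{u_jw}$, and entry $j$ of $\beta_a$ is $f(u_ja)$. Padding with zeros proves the first claim.

Suppose the parameters of two such representations differ entrywise by at most $\eta$. Replacing one factor at a time shows that their values differ by at most $Cn\eta$ on words of length $n$. Divide the parameter cube into cells of side $1/(CT^3)$, and take one such representation from each cell that contains one. ∎

The next lemma shows that a link between two one-dimensional spaces is exposed by words of period at most two.

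**Lemma 2.** *Let $n\ge2$, and let*
$$B_a=\begin{pmatrix}\mu(a)&\tau(a)\\0&\nu(a)\end{pmatrix},\qquad|\mu(a)|,|\nu(a)|\le1 .$$
*Denote the corresponding entries of $B_w$ by $\mu(w),\tau(w),\nu(w)$. Suppose that $|\tau(u^k)|\le M$ whenever $|u|\le2$, $k$ is a power of two and $k|u|\le n$. Then $|\tau(w)|\le290M$ for all $|w|\le n$.*

*Proof.* Put $\ell(u)=2-|\mu(u)|-|\nu(u)|+1/n$. Call a letter $a$ *flipping* if $\mu(a)\nu(a)<0$.

If some flipping letter has $\ell\le1/2$, let $b$ be a flipping letter that minimizes $\ell$, and set $\theta=\tau(b)/(\mu(b)-\nu(b))$. Otherwise set $\theta=0$. In both cases $|\theta|\le M$. The function $\tau'=\tau-\theta(\mu-\nu)$ satisfies $|\tau'-\tau|\le2M$ and
$$\tau'(uv)=\mu(v)\tau'(u)+\tau'(v)\nu(u).\tag{1}$$

Let $|u|\le2$ and $\mu(u)\nu(u)\ge0$. Let $k$ be the largest power of two not exceeding $\max\{1,1/(2\ell(u))\}$. Then $k\ge1/(4\ell(u))$ and $k|u|\le n$. By (1),
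$$\tau'(u^k)=\tau'(u)\sum_{j=0}^{k-1}\mu(u)^j\nu(u)^{k-1-j}.$$
The summands share a sign, and each has absolute value at least $1-(k-1)\ell(u)\ge1/2$. Since $|\tau'(u^k)|\le3M$, we obtain
$$|\tau'(u)|\le24M\ell(u).\tag{2}$$

Now let $a$ be flipping. If $b$ is undefined, then $|\tau'(a)|\le M\le2M\ell(a)$. Otherwise $\tau'(b)=0$, so $\tau'(ab)=\mu(b)\tau'(a)$ with $|\mu(b)|\ge1/2$. The word $ab$ satisfies (2), and $\ell(ab)\le\ell(a)+\ell(b)\le2\ell(a)$. Hence every letter satisfies $|\tau'(a)|\le96M\ell(a)$.

For $w=a_1\cdots a_m$ with $m\le n$, equation (1) now gives
$$|\tau'(w)|\le96M\sum_{t=1}^m|\mu(a_{t+1}\cdots a_m)|\,\ell(a_t)\,|\nu(a_1\cdots a_{t-1})|\le288M .$$
In the last step, each of the three parts $1-|\mu|$, $1-|\nu|$ and $1/n$ of $\ell$ contributes at most one to the sum, the first two by telescoping. ∎

**Lemma 3.** *Let $(B_a)$ be a finite family of $r\times r$ matrices with $\sup_w\|B_w\|<\infty$. Let $N$ be a seminorm and $H\ge1$ an integer.*

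*(i) If $N(B_ax)\le2N(x)$ for all letters $a$ and all $x$, then $N(B_wx)\le CH^{r-1}N(x)$ for $|w|\le H$.*

*(ii) If $N(B_ux)\le2N(x)$ for all $u\in\mathcal G$ and all $x$, then $N(B_wx)\le CH^{2(r-1)/3}N(x)$ for $|w|\le H$.*

*The constants do not depend on the family or on its size.*

*Proof.* Call the words in the relevant hypothesis *generators*. The kernel of $N$ is invariant under each $B_a$. Passing to the quotient, which only lowers the dimension, we may assume that $N$ is a norm.

*Step 1: choice of coordinates.* Every $B_w$ is nonexpansive for the norm $N_*(x)=\sup_wN(B_wx)$. By John's theorem, every norm on $\mathbb R^r$ is within a factor $\sqrt r$ of an inner-product norm. Diagonalizing the two inner products together gives coordinates and a matrix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$, with $0<\lambda_1\le\dots\le\lambda_r$, such that
$$|x|\le N(x)\le\sqrt r\,|x|,\qquad|\Lambda x|\le N_*(x)\le\sqrt r\,|\Lambda x| .$$
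Put $X_w=\Lambda B_w\Lambda^{-1}$. Its entries are at most $\sqrt r$ in absolute value. For a generator $u$, the entries of $B_u$ are at most $2\sqrt r$ in absolute value.

Define the *gaps* $g_i=\lambda_{i+1}/\lambda_i$. Say that entry $(p,p')$ *crosses gap $i$* if $p\le i<p'$. Decreasing $g_i$ while keeping the other gaps fixed enlarges the entries of $X_w$ that cross gap $i$. It shrinks the entries in the transposed positions and leaves the rest unchanged.

For $i=1,\dots,r-1$ in turn, decrease $g_i$ as far as possible subject to $g_i\ge1$ and to property (a) below. Entries above the diagonal never shrink in this process. The final weights therefore have these properties:

- **(a)** All entries of $X_w$ with $|w|\le H$ are at most $\sqrt r$ in absolute value.
- **(b)** Every generator $u$ satisfies $|(X_u)_{pp'}|\le2\sqrt r\,\lambda_p/\lambda_{p'}$.
- **(c)** If $g_i>1$, some $X_w$ with $|w|\le H$ has an entry of absolute value $\sqrt r$ that crosses gap $i$.

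By (a), for $|w|\le H$,
$$N(B_wx)\le C\,g_1\cdots g_{r-1}\,N(x).\tag{3}$$

*Step 2: one gap.* Let $1\le m\le H$ and $M\ge1$. Suppose that for every $|w|\le m$, the entries of $X_w$ crossing gap $i$ are at most $M/g_i$ in absolute value. We claim that
$$g_i\le CMH/m.\tag{4}$$

This is trivial if $g_i=1$. Otherwise cut the word in (c) into $n\le2H/m$ pieces of length at most $m$. In the matrix of each piece, set the entries crossing gap $i$ to zero. This changes each matrix by at most $\eta=rM/g_i$ in norm.

The modified matrices are block lower triangular, so their product has no nonzero entry crossing gap $i$. The product has thus changed by at least one. By (a) and Fact 2, $n\eta\ge c$, which gives (4).

By (b), we may take $m=1$ and $M=2\sqrt r$. Hence $g_i\le CH$, and (3) proves (i).

*Step 3: three adjacent gaps.* Assume the hypothesis of (ii). Put $g_0=g_r=\infty$, fix $i$, and let $g=\min\{g_{i-1},g_i,g_{i+1}\}$. We claim that
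$$g_i\,g\le CH.\tag{5}$$

Let $c_0>0$ be sufficiently small in terms of $r$. If $c_0g<2$, then (5) follows from Step 2. Otherwise let $m\ge2$ be the largest power of two not exceeding $c_0g$. Step 2 ensures that $m\le H$.

Define $Y_w$ in the same way as $X_w$, but with $g_i$ replaced by one. Split the coordinates into $\{1,\dots,i\}$ and $\{i+1,\dots,r\}$. Relative to $X_w$, the upper right block is multiplied by $g_i$ and the lower left block is divided by $g_i$. By (4), it suffices to prove that $\|Y_w\|\le C$ for $|w|\le m$. By (a) and (b), generators of length at most $m$ satisfy $\|Y_u\|\le M_1$, where $M_1$ depends only on $r$.

Obtain $Z_a$ from $Y_a$ by setting to zero the lower left block and every entry that crosses gap $i-1$ or gap $i+1$. Properties (a) and (b) give $\|Z_a-Y_a\|\le C/g$. Moreover,
$$Z_a=\begin{pmatrix}P_a&\tau(a)e_ie_{i+1}^\top\\0&S_a\end{pmatrix},\qquad P_ae_i=\mu(a)e_i,\qquad e_{i+1}^\top S_a=\nu(a)e_{i+1}^\top$$
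for some scalars $\mu(a),\tau(a),\nu(a)$. Thus $Z_w$ has diagonal blocks $P_w,S_w$ and upper right block $\tau(w)e_ie_{i+1}^\top$, with $\tau(w)$ defined as in Lemma 2.

Consider the block lower triangular matrix with diagonal blocks $P_a,S_a$ and with the lower left block of $X_a$. It is within $C/g$ of $X_a$. For small $c_0$, property (a) and Fact 2 therefore give
$$\|P_w\|,\|S_w\|\le M_0:=r^{3/2}+1\qquad(|w|\le m).$$
In particular $|\mu(a)|,|\nu(a)|\le M_0^{1/m}$. Dividing each $2\times2$ letter matrix by $M_0^{1/m}$ and applying Lemma 2 yields
$$\max_{|w|\le n}|\tau(w)|\le290M_0\max_{u\in\mathcal G,\ |u|\le n}|\tau(u)|\qquad(2\le n\le m).\tag{6}$$

Put $M_2=M_0+290M_0(M_1+1)$, which does not depend on $c_0$. We show by induction over $n=1,2,4,\dots,m$ that $\|Z_w\|\le M_2$ for $|w|\le n$. The case $n=1$ follows from $|\tau(a)|\le M_1$.

Suppose the bound holds for some $n<m$. Then $\|Z_w\|\le M_2^2$ for $|w|\le2n$. For small $c_0$, Fact 2 gives
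$$\|Y_w-Z_w\|\le CmM_2^4/g\le1\qquad(|w|\le2n).$$
So generators of length at most $2n$ satisfy $|\tau(u)|\le M_1+1$, and (6) completes the induction. The last step of the induction also gives $\|Y_w\|\le M_2+1$ for $|w|\le m$. This proves (5).

*Step 4: multiplying the gaps.* Let $\Gamma=CH\ge1$ be the right side of (5). Call gap $i$ *large* if $g_i>\sqrt\Gamma$. By (5), a large gap $i$ has a neighbor $j$ with $g_ig_j\le\Gamma$, and this neighbor is not large. Attach $i$ to one such neighbor.

This partitions the gaps into groups, each made of one gap that is not large and at most two attached gaps. For groups of size one, two and three, the product of the gaps is at most $\Gamma^{1/2}$, $\Gamma$ and $\Gamma^2$ respectively. Hence $g_1\cdots g_{r-1}\le\Gamma^{2(r-1)/3}$, and (3) proves (ii). ∎

**Lemma 4.** *There is $q=q(r)$ such that the following holds with $\mathcal W=\mathcal G^q$. If $\sup_w\|B_w\|<\infty$, then for all $\sigma,x\in\mathbb R^r$,*
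$$\max_{|w|\le H}|\sigma^\top B_wx|\le CH^{2(r-1)/3}\max_{w\in\mathcal W}|\sigma^\top B_wx| .$$

*Proof.* Put $N_j(x)=\max_{w\in\mathcal G^j}|\sigma^\top B_wx|$ and $N=\sup_{j\ge0}2^{-j}N_j$. Then $N$ is a finite seminorm, $|\sigma^\top x|\le N(x)$, and $N(B_ux)\le2N(x)$ for $u\in\mathcal G$.

Apply Lemma 3(i) with $\mathcal G$ as the alphabet. This gives $N_j\le Cj^{r-1}N$ for $j\ge1$. Choose $q$ so that $Cj^{r-1}2^{-j}\le1/2$ for all $j>q$. Then $N=\max_{j\le q}2^{-j}N_j\le N_q$, because $\emptyset\in\mathcal G$. The claim follows from Lemma 3(ii). ∎

We cannot apply Lemma 4 directly to $f-F$, since this difference need not have dimension $r$. The next lemma uses the forecast only to choose linear combinations of values of $f$. These combinations stay within the state space of $f$.

**Lemma 5.** *For every bounded $F$ and every environment $f$ of dimension $r$,*
$$\max_{1\le|w|\le H}|f(w)-F(w)|\le CH^{(2r+1)/3}\Delta,\qquad\Delta:=\max_{w\in Q(F)}|f(w)-F(w)| .$$

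*Proof.* For a nonempty word $v$, let $\alpha_j(v)$ be the coefficients that express column $v$ in terms of columns $s_1,\dots,s_k$ on the rows of the chosen $k\times k$ submatrix. Cramer's rule gives $|\alpha_j(v)|\le2$. The Schur complement formula gives, for every $u$,
$$\Big|F(uv)-\sum_j\alpha_j(v)F(us_j)\Big|\le\frac{2d_{k+1}}{d_k}.\tag{7}$$

The right side vanishes unless $k=r$ and $d_{r+1}>0$. In that case let $U$ be the submatrix of order $r+1$ used in $Q(F)$. The corresponding submatrix for $f$ is singular, so $\sigma_{\min}(U)\le(r+1)\Delta$. Therefore
$$\tfrac12d_{r+1}\le|\det U|=\sigma_{\min}(U)\,\|\mathrm{adj}\,U\|\le(r+1)^2\Delta\,d_r .$$
Thus the right side of (7) is always at most $C\Delta$.

Define $J(u,v)=\sum_j\alpha_j(v)f(us_j)$ for $v\ne\emptyset$, and $J(u,\emptyset)=f(u)$ for $u\ne\emptyset$. Fix a letter $a$ and a word $v$, and put
$$\varphi(u)=J(ua,v)-J(u,av).$$
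In the representation of Lemma 1, $\varphi(u)=\sigma^\top B_ux$ for some vector $\sigma$.

For $u\in\mathcal W$, both terms of $\varphi(u)$ are within $C\Delta$ of $F(uav)$, by (7) and the definition of $Q(F)$. Lemma 4 then gives $|\varphi(u)|\le CH^{2(r-1)/3}\Delta$ for all $|u|\le H$.

Moving the letters of $w$ one at a time from the second argument of $J$ to the first expresses $f(w)-J(\emptyset,w)$ as a sum of $|w|\le H$ such differences. Finally, $|J(\emptyset,w)-F(w)|\le C\Delta$, because $\emptyset\in\mathcal W$. ∎

*Proof of Theorem 1.* For the analysis, let all $K$ blocks run to completion. Their total length is at most $2T(1+\ln T)\le T^2$. If block $i$ starts after the word $h$, put
$$E_i=\max_{1\le|w|\le H}|f(hw)-F_i(hw)|,\qquad\Delta_i=\max_{w\in Q_i}|f(hw)-F_i(hw)| .$$

The function $w\mapsto e^{-|w|/H}f(hw)$ is an environment of dimension $r$. On words longer than $H\ln T$ it differs from $\tilde F$ by at most $2/T$. Lemma 5 therefore gives
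$$E_i\le CH^{(2r+1)/3}(\Delta_i+2/T).\tag{8}$$

Apply Fact 1 with the member of $\mathcal E$ that approximates $f$. Each recorded pair $(z,\rho)$ has conditional mean reward $f(z)$, so
$$\mathbb E\sum_{\text{audits}}(F_i(z)-f(z))^2\le8\ln|\mathcal E|+1 .$$
In block $i$, each word of $Q_i$ is audited with probability $1/(H|Q_i|)$. Hence $\sum_i\mathbb E\Delta_i^2\le H(A\ln T)^C$. Since $KH\le2T$, the Cauchy–Schwarz inequality gives
$$\sum_i\mathbb E\Delta_i\le\sqrt T\,(A\ln T)^C.\tag{9}$$

Let $v=\sup_hV_H(h)$. Then $V_T(\emptyset)\le Kv+H$. An exploiting block has mean reward at least $v-D-2HE_i$. An auditing block has reward at least $v-H(2+\ln T)$.

The number of pulls made after time $T$ is at most $H$, plus $H\ln T$ for each audit. The expected number of audits is $K/H$. Combining these estimates with (8) and (9),
$$
\begin{aligned}
\mathrm{Reg}_T&\le2H+K(D+2+2\ln T)+2H\sum_i\mathbb EE_i\\
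&\le(D+1)(A\ln T)^C\Big(\frac TH+H^{(2r+4)/3}\sqrt T\Big).
\end{aligned}
$$
For our choice of $H$, both terms in the last bracket have order $T^{1-3/(4r+14)}$. ∎

### C. Corollary

**Corollary 1.** *The bound of Theorem 1 can be achieved for all $T\ge6$ simultaneously, without knowledge of $T$ or $D$.*

*Proof.* Restart Algorithm 1 on epochs of lengths $8,16,32,\dots$. Each shifted environment $f(h\,\cdot)$ has dimension $r$ and span at most $D$. The span bound shows that splitting the benchmark into epochs costs at most $D$ per epoch. It also shows that the regret over an initial part of an epoch exceeds the regret over the whole epoch by at most $D$. Summing the geometric series proves the claim. ∎

## V. Analysis for the Lower Bound

### A. Environment Design

We first build a lock in two dimensions. With a fixed alphabet of $k$ letters it admits $n^k$ passwords, and every wrong word loses a fraction of order at least $n^{-2}$ of the signal.

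**Lemma 6.** *Let $p=1^{n_1}2^{n_2}\cdots k^{n_k}$ with $1\le n_i\le n$. Put $\delta=1/(8kn)$ and $\gamma=\delta^2/(4k)$. There are $2\times2$ matrices $M_1,\dots,M_k$ and a linear functional $\phi$ such that*
$$\phi(M_pe_1)=1,\qquad0\le\phi(M_we_1)\le1-\gamma\quad\text{for every word }w\ne p .$$

*Proof.* Let $L=|p|$, and let $p_t$ be the $t$-th letter of $p$. We construct affine functions $v_i(z)=\alpha_i+\frac{i-1}kz$ and points
$$z_0=0,\qquad z_t=z_{t-1}+\delta v_{p_t}(z_{t-1})\quad(t\le L).$$
Start with $v_1\equiv1$. At $t=n_1+\dots+n_i$, put $\zeta_i=(z_{t-1}+z_t)/2$. If $i<k$, choose $\alpha_{i+1}$ so that $v_{i+1}(\zeta_i)=v_i(\zeta_i)$.

Inductively, every step has length at least $\delta$, and $0<\zeta_1<\dots<\zeta_k$. The envelope $v=\max_iv_i$ has breakpoints $\zeta_1,\dots,\zeta_{k-1}$ and satisfies $1\le v(z)\le1+z$ for $z\ge0$. Thus $z_L\le e^{\delta L}-1<1/4$, and every $\alpha_i$ is positive. Each $z_t$ is at least $\delta/2$ from every $\zeta_i$. It follows that
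$$v_{p_t}(z_{t-1})=v(z_{t-1}),\qquad v_j(z_{t-1})\le v(z_{t-1})-\frac{\delta}{2k}\quad(j\ne p_t).\tag{10}$$
For $t>L$, continue the sequence by $z_t=z_{t-1}+\delta v(z_{t-1})$.

Let $z(w)$ be the result of applying the maps $z\mapsto z+\delta v_i(z)$ along $w$, starting from zero. The map $z\mapsto z+\delta v(z)$ dominates all these maps and has slope at least one. Hence $0\le z(w)\le z_{|w|}$. Applying (10) at the first wrong letter gives
$$z(w)\le z_L-\frac{\delta^2}{2k}\qquad(|w|=L,\ w\ne p).\tag{11}$$

Define
$$M_i=\frac1{1+2\delta}\begin{pmatrix}1&0\\\delta\alpha_i&1+\delta(i-1)/k\end{pmatrix},$$
so that $M_we_1=(1+2\delta)^{-|w|}(1,z(w))^\top$. Put $\theta=v(\zeta_k)/2-\zeta_k\in[1/4,1/2]$ and $\Psi_t=(1+2\delta)^{-t}(\theta+z_t)$. Then
$$\Psi_{t+1}-\Psi_t=\delta(1+2\delta)^{-t-1}\big[v(z_t)-2(\theta+z_t)\big].$$

The function $v(z)-2(\theta+z)$ vanishes at $\zeta_k$ and has slope at most $-1$. So the bracket is at least $\delta/2$ for $t<L$ and at most $-\delta/2$ for $t\ge L$. Since $\theta+z_L\le1$, we obtain $\Psi_t\le(1-\delta^2/4)\Psi_L$ for all $t\ne L$.

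Take $\phi(x,y)=(\theta x+y)/\Psi_L$. The last bound handles words whose length differs from $L$, and (11) handles the wrong words of length $L$. ∎

We now connect $m$ copies of the lock. Fix $\epsilon\in(0,1)$. The state consists of scalars $s_0,\dots,s_m$ and vectors $b_1,\dots,b_m\in\mathbb R^2$, so its dimension is $3m+1$. Initially $s_0=1$ and all other coordinates are zero. Every arm preserves $s_0$. The arms act as follows.

- **Dial $i$**, for $i\le k$, replaces every $b_j$ by $M_ib_j$ and preserves every $s_j$.
- **In $j$**, for $j\le m$, sets $b_j\leftarrow\big((1-\epsilon)\phi(b_j)+\epsilon s_{j-1}\big)e_1$, preserves $s_{j-1}$, and sets the remaining coordinates to zero.
- **Out $j$**, for $j\le m$, sets $s_j\leftarrow(1-\epsilon)s_j+\epsilon\phi(b_j)$, then sets $b_j\leftarrow\phi(b_j)e_1$, and sets the remaining coordinates to zero.
- **Cash** has mean reward $s_m$ and restores the initial state.

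All arms other than Cash have mean reward zero. Rewards take the values $\pm1$. Every update is linear, because $s_0$ supplies the constant.

After any pull that is not a dial, $b_j=\xi_je_1$ for a scalar $\xi_j$. At the next such pull, $\phi(b_j)=\xi_j\phi(M_we_1)$, where $w$ is the intervening word of dials. By Lemma 6 and induction, all $\xi_j$ and $s_j$ stay in $[0,1]$. The construction is therefore a valid environment.

### B. Regret Analysis

**Theorem 2.** *Let $r\ge4$, $m=\lfloor(r-1)/3\rfloor$, $A\ge6r^2$ and $D\ge2$. For all $T$ sufficiently large in terms of $r$,*
$$R^*_T(r,A,D)\ge c\,T^{1-\frac1{4m-1}} .$$

*Proof.* Choose
$$k=48m^2,\qquad n=\lceil(4T)^{1/k}\rceil,\qquad\epsilon=\gamma\,(16T)^{-1/(4m)},$$
with $\gamma$ as in Lemma 6. The construction uses $k+2m+1\le6r^2$ arms. Let any further arms be copies of Cash, and pad the state with zeros to dimension $r$.

*Span.* All mean rewards lie in $[0,1]$. Only Cash pays, and it restores the initial state. Hence $V_t(h)\le1+V_t(\emptyset)$. Pulling Cash first gives $V_t(h)\ge V_{t-1}(\emptyset)\ge V_t(\emptyset)-1$. So the span is at most two.

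*Reward with the password.* For $j=1,\dots,m$, repeat the word $(p,\text{In }j)$ exactly $\lceil1/\epsilon\rceil$ times, and then repeat $(p,\text{Out }j)$ as many times. Each of these $2m$ phases transfers at least half of the amplitude of its source. A final Cash therefore has mean at least $4^{-m}$. The cycle takes at most $Cn/\epsilon$ pulls, so
$$V_T(\emptyset)\ge\frac{cT\epsilon}{n}-1\ge c\,T^{1-\frac1{4m}-\frac3k}-1\ge c\,T^{1-\frac1{4m-1}}-1.\tag{12}$$

*Reward without the password.* Let $\mathcal B_p$ be the event that no maximal run of dials among the first $T$ pulls equals $p$. On this event, every pull that is not a dial sees $\phi(b_j)\le(1-\gamma)\xi_j$.

Suppose that $s_{j-1}\le S$ throughout. Then $\xi_j\le\epsilon S/\gamma$ throughout, since every pull preserves this bound.

Only In $j$ can increase $\xi_j$, and it sets $s_j$ to zero. Until the next In $j$, each Out $j$ adds at most $\epsilon\xi_j$ to $s_j$ and multiplies $\xi_j$ by at most $1-\gamma$. No other arm increases $s_j$. Summing the geometric series gives $s_j\le(\epsilon/\gamma)^2S$.

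By induction on $j$, on $\mathcal B_p$ every mean reward is at most
$$\sigma:=(\epsilon/\gamma)^{2m}=\frac1{4\sqrt T}.\tag{13}$$

*The password is not found.* Fix an algorithm. Let $\mathbb P_0$ be the law of its interaction when all rewards are independent fair signs. There are at most $T$ runs of dials and $n^k\ge4T$ passwords. So some password $p$ has $\mathbb P_0(\mathcal B_p)\ge3/4$.

Let $\mathbb P_p$ be the law in the environment with this password. Let $\mathbb P'$ be the law when every mean $f$ is replaced by $\min\{f,\sigma\}$. By (13), $\mathbb P'(\mathcal B_p)=\mathbb P_p(\mathcal B_p)$.

A sign with mean $\mu$ has relative entropy at most $\mu^2$ with respect to a fair sign. The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le T\sigma^2=1/16$. Pinsker's inequality then yields $\mathbb P_p(\mathcal B_p)\ge1/2$.

Every sequence of pulls has total mean reward at most $V_T(\emptyset)$. On $\mathcal B_p$ the total is at most $T\sigma$. Consequently
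$$\mathrm{Reg}_T\ge\tfrac12\big(V_T(\emptyset)-\sqrt T/4\big).$$
The exponent in (12) is at least $2/3$, which proves the theorem. ∎

### C. Corollaries

Since $4m-1\ge(4r-15)/3$, Theorems 1 and 2 give the main result.

**Corollary 2.** *Fix $r\ge4$, $A\ge6r^2$ and $D\ge2$. For all sufficiently large $T$,*
$$c\,T^{1-\frac3{4r-15}}\le R_T^*(r,A,D)\le T^{1-\frac3{4r+15}} .$$

The lower bound also applies to predictive state representations. Consider the matrix of conditional probabilities of future observation sequences, given a history and the future actions, with rows indexed by histories of all lengths. A controlled process has a time-invariant predictive state representation of rank at most $r$ if this matrix has rank at most $r$.

**Corollary 3.** *The lower bound of Theorem 2 holds for time-invariant predictive state representations of rank at most $r$, with $6r^2$ actions, two observations and span at most two. In particular, no single exponent $\alpha<1$ gives minimax regret $O(T^\alpha)$ at every rank, even if the constant may depend on the rank, the alphabets and the span.*

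*Proof.* Take the reward as the observation in the environments above, and fix the future pulls. The observations before the first Cash are fair signs. The law of the observation at that Cash is linear in the current state. Later observations do not depend on the current state. So every future probability is linear in a state of dimension $3m+1\le r$. ∎

## VI. Analysis for Two Arms

The lock uses many arms. With two arms, a chain of resonators with unknown frequencies gives the same order of $\kappa$ with a smaller constant.

**Theorem 3.** *Let $r\ge3$, $m=\lfloor(r-1)/2\rfloor$ and $D\ge2$. For all sufficiently large $T$,*
$$R_T^*(r,2,D)\ge c\,T^{1-\frac1{m+2}} .$$

*Proof.* Label the arms $\pm1$, fix $\epsilon\le1/2$, and let $\omega\in[0,2\pi)^m$. Define complex states by $x_0\equiv1$, $x_j(1)=0$ and
$$x_j(t+1)=e^{\mathrm i\omega_j}\big((1-\epsilon)x_j(t)+\epsilon a_tx_{j-1}(t)\big),\qquad1\le j\le m .$$
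The reward at time $t$ is a sign with mean $(\epsilon/m)\,a_t\,\mathrm{Re}\,x_m(t)$. The real dimension is $2m+1\le r$, and $|x_j(t)|\le1$.

Run the same pulls from two reachable states, and let $S_j$ be the sum over time of the absolute differences in $x_j$. The recursion gives $S_0=0$ and $S_j\le2/\epsilon+S_{j-1}$. Hence the span is at most two.

Unrolling the recursion gives
$$a_tx_m(t)=\sum_{1\le t_1<\dots<t_{m+1}=t}\ \prod_{j=1}^{m+1}a_{t_j}\prod_{j=1}^m\epsilon(1-\epsilon)^{n_j-1}e^{\mathrm i\omega_jn_j},\qquad n_j=t_{j+1}-t_j.\tag{14}$$
Let $\omega$ be uniformly distributed. For fixed pulls, the terms of (14) carry distinct nonconstant characters of $\omega$. Therefore
$$\mathbb E_\omega x_m(t)=0,\qquad\mathbb E_\omega|x_m(t)|^2\le\Big(\frac{\epsilon}{2-\epsilon}\Big)^m\le\epsilon^m.\tag{15}$$

*Reward when $\omega$ is known.* Put $\omega_0=\omega_{m+1}=0$ and $\nu_j=\omega_j-\omega_{j-1}$. Then $\sum_{j\le m}\omega_jn_j=-\sum_{j\le m+1}\nu_jt_j$. Draw the pulls independently with means
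$$\mathbb Ea_t=\frac1{m+1}\sum_{j=1}^{m+1}\cos(\nu_jt).$$

After expanding the cosines, the expectation of (14) is a combination of characters of $\omega$ with nonnegative coefficients. Each character averages to zero or one. Selecting $e^{\mathrm i\nu_jt_j}$ from the $j$-th factor, for every $j$, gives the constant character.

The average of (14) is therefore at least $(2m+2)^{-m-1}$ times the probability that a sum of $m$ independent geometric variables of mean $1/\epsilon$ is less than $t$. By Markov's inequality, this probability is at least $1/2$ for $t\ge2m/\epsilon$. So if $T\ge4m/\epsilon$, then $\mathbb E_\omega V_T(\emptyset)\ge c_1\epsilon T$, where $c_1>0$ depends only on $m$.

*Reward of a learner.* Let $\mathbb P_0$ be the law of the interaction under fair signs, and $\mathbb P_\omega$ its law in the environment. A fair sign has relative entropy at most $\mu^2$ with respect to a sign of mean $\mu$, for $|\mu|\le1/2$. Under $\mathbb P_0$ the pulls are independent of $\omega$. Thus (15) gives
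$$\mathbb E_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le T\epsilon^{m+2}.$$

The sum of the mean rewards along the pulls has absolute value at most $\epsilon T$. By (15), its average over $\omega$ and $\mathbb P_0$ is zero. By Pinsker's and Jensen's inequalities, the learner's expected reward, averaged over $\omega$, is at most $2\epsilon T\sqrt{T\epsilon^{m+2}/2}$.

Take $\epsilon=c_2T^{-1/(m+2)}$ with $c_2$ small enough that this is at most $c_1\epsilon T/2$. For large $T$ we have $T\ge4m/\epsilon$, so some $\omega$ gives regret at least $c_1\epsilon T/2$. ∎

## VII. Conclusion

For bandits with an $r$-dimensional linear memory, bounded span and a fixed number of arms $A\ge6r^2$, the minimax regret is $T^{1-1/(4r/3+O(1))}$. The upper bound rests on a growth estimate for matrix products whose words of period one and two are controlled. The lower bound alternates scalar registers with planar locks, and it carries over to time-invariant predictive state representations.

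Our results do not determine the additive constant in $4r/3+O(1)$. With two arms they place the leading constant between $1/2$ and $4/3$. It also remains open whether the same upper bound holds when the state depends on the observations, and whether an efficient algorithm can attain it.
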